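# Non-distributive $\mathcal{ALC}$ with the ∃/∀ Interaction on a Chain of Fillers Is Decidable but $\mathbf F_{\varepsilon_0}$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieulle, Le Duc and Vaillant describe $\mathcal{ALC}$ with general TBoxes by a list of categorical properties. They weaken the logic by deleting one of them, the interaction between existential and universal restrictions. We ask how much of this interaction can be kept once distributivity is deleted, together with at least one of the two extremal properties of negation. Suppose that it is kept only for universal restrictions whose filler belongs to a given finite set. If the TBox orders these fillers in a chain, then subsumption is decidable. It is hyper-Ackermann-hard already for one filler. It is $\mathbf F_{\varepsilon_0}$-hard when the chain is part of the input, so Peano arithmetic cannot prove the termination of any decision procedure for it. For every prescribed ordering of the fillers that is not a chain, subsumption is undecidable. With distributivity, the problem for chains is only coNP-complete.

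## 1 Introduction

In the category semantics of Brieulle, Le Duc and Vaillant [1], concepts are objects and subsumptions are arrows. Each constructor is governed by a few properties, and sublogics are obtained by deleting some of them. The logic $\mathcal{ALC}_{\overline\forall}$ of [1] deletes the property that yields

$$\exists R.C\sqcap\forall R.G\longrightarrow\exists R.(C\sqcap G),$$

and the main complexity result of [1] is a PSPACE bound for it. Le Duc and Brieulle [2] later reached polynomial time by also giving up distributivity.

Deleting the interaction everywhere loses useful inferences. A natural way to improve these results is therefore to keep it for a few selected fillers $G$.

**Example 1.** Consider the axioms

$$\mathsf{Guest}\sqsubseteq\exists\mathsf{served}.\mathsf{Starter}\sqcap\forall\mathsf{served}.\mathsf{Vegan}\sqcap\forall\mathsf{served}.\mathsf{Homemade},\qquad \mathsf{Vegan}\sqsubseteq\mathsf{Vegetarian}.$$

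Keeping the interaction for $\mathsf{Vegan}$ suffices to derive that each guest is served a vegan starter. If we also keep it for $\mathsf{Vegetarian}$, the selected fillers form a chain. If we add $\mathsf{Homemade}$, they no longer do.

We show that this distinction is exactly the border of decidability when distributivity is absent. For each of the three non-distributive calculi defined in Section 3, Theorem 1 states the following.

- Subsumption is decidable when the selected fillers form a chain.
- One selected filler already makes it $\mathbf F_{\omega^\omega}$-hard, hence not primitive recursive. Chains of unbounded length make it $\mathbf F_{\varepsilon_0}$-hard.
- Every prescribed ordering other than a chain makes it undecidable.

The lower bounds use a single role. For two of the three calculi they also hold for concept unsatisfiability.

In contrast, the weakest calculus is polynomial when no filler is selected, and $\mathcal{ALC}_{\overline\forall}$ with a chain of selected fillers is coNP-complete (Proposition 1). Thus deleting one more property can move a logic from coNP to beyond the reach of Peano arithmetic while leaving it decidable.

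Section 2 reviews earlier work and Section 3 defines the calculi. Section 4 encodes channel systems in them. Section 5 gives the decision procedure and the main theorem.

## 2 Related Work

The closest papers are [1] and [2]. Both remove or replace the interaction for all fillers at once. At the level of concepts, $\mathcal{ALC}_{\overline\forall}$ is a monotone modal logic. Satisfiability in monotone modal logic is NP-complete by Vardi [3], and remains so with TBoxes by Hausmann and Schröder [4]. Proposition 1 adapts their argument, as well as the usual saturation procedure for lattices [5]. We include it for comparison.

The interaction arrow is one of Dunn's axioms for positive modal logic [6]. Bezhanishvili, Dmitrieva, de Groot and Moraschini [7] study it over arbitrary lattices, with a focus on duality and correspondence. A different description logic based on lattices appears in [8]. Chvalovský [9] proved consequence in the full non-associative Lambek calculus undecidable. The idea of simulating rewriting by nesting meets and joins in the absence of distributivity goes back to that work. Our undecidability result serves to show that the chain condition cannot be relaxed. We know of no earlier treatment of an interaction restricted to selected fillers.

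Our finite quotients follow the method of Blok and van Alten [10], who obtain finite algebras from well-quasi-orders. We use Friedman's gap theorem [11] as the source of the well-quasi-order. See [12] for fast-growing complexity bounds in substructural logics. Our source problems are reachability in reliable [13], lossy [14] and priority [15] channel systems, and we use Schmitz's classes $\mathbf F_\alpha$ [16].

## 3 Syntax and category-theoretical semantics of the sublogics

Concepts are built from concept names, $\top$ and $\bot$ with $\sqcap,\sqcup,\neg,\exists R$ and $\forall R$. An ontology $\mathcal O$ is a finite set of inclusions $E\sqsubseteq F$. As in [1], any concept may be added to a category as an object, so the relevant question is which arrows are derivable.

**Definition 1 (Basic calculus).** The calculus $\mathcal B$ derives arrows from $\mathcal O$ by the following rules.

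- **(B1)** There are arrows $C\to C$ and $\bot\to C\to\top$, and $E\to F$ for each $E\sqsubseteq F$ in $\mathcal O$. Arrows compose.
- **(B2)** $C\sqcup D\to X$ iff $C\to X$ and $D\to X$. Dually, $X\to C\sqcap D$ iff $X\to C$ and $X\to D$.
- **(B3)** $C\sqcap\neg C\to\bot$ and $\top\to C\sqcup\neg C$.
- **(B4)** $\exists R.\bot\to\bot$. If $C\to D$ then $\exists R.C\to\exists R.D$.
- **(B5)** $\forall R.C\leftrightarrows\neg\exists R.\neg C$.

To recover $\mathcal{ALC}$, four further properties are imposed in [1].

**Definition 2 (Optional properties).**

- **(dis)** $C\sqcap(D\sqcup E)\to(C\sqcap D)\sqcup(C\sqcap E)$.
- **(max)** If $C\sqcap X\to\bot$ then $X\to\neg C$.
- **(min)** If $\top\to C\sqcup X$ then $\neg C\to X$.
- **(int$_G$)** $\exists R.C\sqcap\forall R.G\to\exists R.(C\sqcap G)$, for all $R$ and $C$.

We write $\mathcal B_{\rm dis},\mathcal B_{\max},\mathcal B_{\min}$ for $\mathcal B$ with the indicated property. For a calculus $\mathcal L$ and a set $\mathcal G$ of concepts, $\mathcal L[\mathcal G]$ is $\mathcal L$ with (int$_G$) for each $G\in\mathcal G$.

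Thus $\mathcal{ALC}_{\overline\forall}$ is $\mathcal B_{\rm dis}[\emptyset]$, and $\mathcal{ALC}$ is $\mathcal B_{\rm dis}$ with all fillers selected.

**Remark 1.** In [1], (B4) and (int$_G$) are derived from properties of role objects. The role objects used there give no further arrows between concepts, provided that their domains and codomains do not themselves occur inside fillers.

Indeed, such an object below $R$ has a filler $D$ and a domain $X$ with $X\to\exists R.D$. For $R$ itself, take $D=\top$. In a given derivation, replace its codomain by $\bot$ if $X\to\bot$. Otherwise replace it by the conjunction of $D$ and those selected fillers $G$ of the derivation for which $X\to\forall R.G$. Calling the result $Y$, we have $X\to\exists R.Y$, and every step about role objects becomes derivable in our calculus. We therefore work with concepts only.

**Lemma 1 (after Huntington [17]).** *Over $\mathcal B$, (dis) is equivalent to the conjunction of (max) and (min).*

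*Proof.* A complemented distributive lattice is Boolean, which gives one direction. Conversely, put $Y=(C\sqcap D)\sqcup(C\sqcap E)$ and $W=C\sqcap\neg Y$. Both $W\sqcap D$ and $W\sqcap E$ have an arrow to $\bot$, so $D\sqcup E\to\neg W$ by (max). Hence $\neg Y\sqcap C\sqcap(D\sqcup E)\to\bot$, and (max) gives $C\sqcap(D\sqcup E)\to\neg\neg Y$. Finally, $\neg\neg Y\to Y$ by (B3) and (min). ∎

So the only choices among (dis), (max) and (min) that can remove distributivity are $\mathcal B$, $\mathcal B_{\max}$ and $\mathcal B_{\min}$. We call these the *non-distributive calculi*.

**Definition 3 (Subsumption problems).** Let $\Xi$ be a finite poset. An instance of $\mathsf{Sub}(\mathcal L,\Xi)$ consists of concepts $C_0,D_0$, fillers $(G_i)_{i\in\Xi}$, and an ontology containing $G_i\sqsubseteq G_j$ whenever $i<j$. The question is whether $\mathcal L[\{G_i:i\in\Xi\}]$ derives $C_0\to D_0$. In $\mathsf{Sub}(\mathcal L,\mathsf{chains})$, the poset is an arbitrary finite chain given in the input. *Unsatisfiability* is the case $D_0=\bot$.

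For an instance, $\mathsf{sub}$ denotes the least set of concepts with these properties:

- it contains $\top$, $\bot$ and the concepts of the instance;
- it contains $\forall R.G_i$ for each selected filler $G_i$ and each role $R$ of the instance;
- it is closed under subconcepts, and under passing from $\forall R.C$ to $\neg\exists R.\neg C$.

Its size is polynomial.

**Definition 4 (Lattice models).** A *model* consists of a bounded lattice $L$, monotone maps $\Diamond_R:L\to L$ with $\Diamond_R0=0$, and a map $h$ from concepts to $L$ such that:

1. $h$ sends $\bot,\top,\sqcap,\sqcup,\exists R$ to $0,1,\wedge,\vee,\Diamond_R$;
2. $h(\neg C)$ is a complement of $h(C)$, and $h(\forall R.C)=h(\neg\exists R.\neg C)$;
3. $h(E)\le h(F)$ for every axiom $E\sqsubseteq F$;
4. $\Diamond_Rx\wedge h(\forall R.G)\le\Diamond_R(x\wedge h(G))$ for all $x\in L$ and all selected $G$.

For $\mathcal B_{\max}$ we also require $h(\neg C)$ to be the greatest $y$ with $h(C)\wedge y=0$. For $\mathcal B_{\min}$ it must be the least $y$ with $h(C)\vee y=1$. For $\mathcal B_{\rm dis}$, the lattice must be distributive.

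By induction on derivations, $h(C)\le h(D)$ whenever $C\to D$ is derivable.

If every element of $L$ has a complement of the required kind, it suffices to define $h$ on $\mathsf{sub}$ and check the conditions there. We then put $\Diamond_R=0$ for the roles outside the instance and extend $h$ by induction, reading $\forall R.C$ as $\neg\exists R.\neg C$.

## 4 Channel systems under category-theoretical semantics

**Definition 5 (Channel systems).** A channel system has a finite set of states, an initial state $q_0$, a finite alphabet $\Sigma$, and transitions of the forms $(q,?a,q')$ and $(q,!a,q')$. We assume $|\Sigma|\ge2$. A configuration is a pair $(q,u)$ with $u\in\Sigma^*$.

A read leads from $(q,au)$ to $(q',u)$. A write leads from $(q,u)$ to $(q',v)$ for any $v\in w_a(u)$, where $w_a$ depends on the mode:

| Mode | $w_a(u)$ |
|---|---|
| reliable | $\{ua\}$ |
| lossy | $\{u,\ ua\}$ |
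| priority, with $\Sigma=\{0,\dots,d\}$ | $\{va : u=vz \text{ for some } z\in\{0,\dots,a\}^*\}$ |

The *reachability problem* asks whether a given configuration is reachable from $(q_0,\varepsilon)$.

We use three known facts.

- In reliable mode the systems simulate Turing machines [13], so reachability is undecidable for some fixed system.
- In lossy mode reachability is $\mathbf F_{\omega^\omega}$-hard; see [14] and [16, §6.2.1]. These sources allow a message to be lost at any time. This gives the same reachable configurations, since a lost message can be dropped when it is written.
- In priority mode, with $d$ part of the input, reachability is $\mathbf F_{\varepsilon_0}$-hard; see [15], and [16, §6.4.1] for the one-channel formulation. Our definition is the write-superseding semantics, which reaches the same configurations as the standard one [15, Proposition 2.5].

**Definition 6 (Ontology of a channel system).** Let $\Sigma_*=\Sigma\cup\{*\}$. We use one role $R$ and concept names $E$, $A_q$, $H_c$ for $c\in\Sigma$, and $M_s,G_s$ for $s\in\Sigma_*$. The selected fillers are the $G_s$. Only their treatment depends on the mode.

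- *Reliable:* all $G_a$ with $a\in\Sigma$ are the same name, and $G_*$ is a second name.
- *Lossy:* all $G_s$ are the same name.
- *Priority:* the names are distinct, and the ontology contains the inclusions of the chain $G_d\sqsubseteq\dots\sqsubseteq G_0\sqsubseteq G_*$.

We abbreviate

$$F_s(X)=M_s\sqcup(G_s\sqcap X),\qquad K_a(X)=F_*(F_a(X)),\qquad \exists_cX=\exists R.(X\sqcap H_c).$$

A word is represented by $\langle\varepsilon\rangle=F_*(E)$ and $\langle ua\rangle=K_a(\langle u\rangle)$. The ontology contains, for all $s\in\Sigma_*$ and $c\in\Sigma$:

- **(A1)** $G_s\sqsubseteq\forall R.G_s$;
- **(A2)** $M_s\sqsubseteq\exists_cM_s$;
- **(A3)** $\langle\varepsilon\rangle\sqsubseteq\exists_c\langle c\rangle$;
- **(A4)** $\langle\varepsilon\rangle\sqsubseteq A_{q_0}$;
- **(A5)** $K_a(A_q)\sqsubseteq A_{q'}$ for each transition $(q,!a,q')$;
- **(A6)** $\exists_aA_q\sqsubseteq A_{q'}$ for each transition $(q,?a,q')$.

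The ontology and $\langle u\rangle$ are computable in polynomial time. Writing acts on the outermost layer of $\langle u\rangle$. Reading acts on the innermost layer, and the interaction carries its effect to the outside.

**Lemma 2 (From runs to arrows).** *If $(q,u)$ is reachable, then $\mathcal B[\{G_s:s\in\Sigma_*\}]$ derives $\langle u\rangle\to A_q$.*

*Proof.* By (B2) and (B4), the operations $F_s$, $K_a$ and $\exists_c$ preserve arrows. By (A1) and the interaction,

$$G_s\sqcap\exists_cX\to\exists R.(X\sqcap H_c\sqcap G_s)\to\exists_cF_s(X).$$

By (A2), we also have $M_s\to\exists_cF_s(X)$. Hence $F_s(\exists_cX)\to\exists_cF_s(X)$. Induction on $u$, starting from (A3), now gives

$$\langle u\rangle\to\exists_c\langle cu\rangle.\tag{1}$$

Next we show that

$$\langle v\rangle\to\langle ua\rangle\quad\text{for every }v\in w_a(u).\tag{2}$$

This is trivial when $v=ua$, which covers reliable mode.

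In lossy mode, let $G$ be the only filler and write $\langle u\rangle=M_*\sqcup(G\sqcap X)$. Then $G\sqcap X\to G\sqcap\langle u\rangle\to G\sqcap F_a(\langle u\rangle)$, so $\langle u\rangle\to\langle ua\rangle$.

In priority mode, let $b\le a$. Since $G_a\to G_b$ and $G_a\to G_*$, we have $G_a\sqcap X\to K_b(X)$. Therefore $K_a(X)\to K_a(K_b(X))$. Taking $X=\langle y\rangle$ gives $\langle ya\rangle\to\langle yba\rangle$ for every word $y$. Iterating proves (2).

We conclude by induction on the run, with (A4) as the base case. For a write from $(q,u)$ to $(q',v)$, (2) and (A5) give $\langle v\rangle\to K_a(\langle u\rangle)\to K_a(A_q)\to A_{q'}$. For a read from $(q,au)$ to $(q',u)$, (1) and (A6) give $\langle u\rangle\to\exists_a\langle au\rangle\to\exists_aA_q\to A_{q'}$. ∎

**Example 2.** Take the transitions $(q_0,!0,q_1)$, $(q_1,!1,q_2)$ and $(q_2,?1,q_3)$. In priority mode we obtain

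$$\langle\varepsilon\rangle\to\exists_1\langle1\rangle\to\exists_1\langle01\rangle\to\exists_1A_{q_2}\to A_{q_3}.$$

The second arrow uses the inclusions between fillers. It expresses that the message $1$ has superseded the message $0$.

For the converse of Lemma 2, a single lattice serves all three modes.

**Definition 7 (Channel lattice).** Let $\Lambda=\Sigma_*\cup\{\tau,\alpha\}$ be a set of *markers*. Each marker has a *block*:

$$\Pi_s=\{s\}\times\Sigma^*\times\Sigma\quad(s\in\Sigma_*),\qquad \Pi_\tau=\{m_s:s\in\Sigma_*\},\qquad\Pi_\alpha=\emptyset .$$

The elements $m_s$ are called *tokens*. Let $\Omega$ be the disjoint union of $\Lambda$ and the blocks. A set $x\subseteq\Omega$ is *closed* if, for all $s\in\Lambda$, $a,b,c\in\Sigma$ and $u\in\Sigma^*$:

- **(C1)** if $x$ meets $\Pi_s$, then $s\in x$;
- **(C2)** if $\alpha,s\in x$, then $\Pi_s\subseteq x$;
- **(C3)** if $m_a,\ *,\ (a,u,c)\in x$, then $(*,ua,c)\in x$;
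- **(C4)** if $m_*,\ b,\ (*,u,c)\in x$, then $(b,u,c)\in x$.

The closed sets form a lattice $L$ under inclusion, in which the meet is intersection. Put $\Diamond x=\Omega$ if $\alpha\in x$. Otherwise put

$$\Diamond x=\bigl(x\cap(\Lambda\cup\Pi_\tau)\bigr)\cup\{(s,u,c')\in\Omega:(s,cu,c)\in x\text{ for some }c\in\Sigma\}.$$

The set $\Diamond x$ is closed, because (C3) and (C4) commute with prefixing a letter to $u$. Moreover, $\Diamond$ is monotone and $\Diamond\emptyset=\emptyset$.

For $U\subseteq\Lambda$, let $U^+=U\cup\bigcup_{s\in U}\Pi_s$. Let $U^-=U^+$ if $\alpha\in U$, and $U^-=U$ otherwise. These are respectively the greatest and the least closed sets whose set of markers is $U$. Both are monotone in $U$.

**Lemma 3 (Laws of the channel lattice).** *The map $\neg x=(\Lambda\setminus x)^+$ is a complementation satisfying (max), and $\neg x=(\Lambda\setminus x)^-$ is a complementation satisfying (min). For either choice, put $\Box y=\neg\Diamond\neg y$. Then $\Box y=y$ if $\alpha\in y$, and*

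$$\Diamond x\wedge\Box y\le\Diamond(x\wedge y)\quad\text{for all }x,y\in L.$$

*Proof.* The markers of $x\vee y$ are those of $x\cup y$, since $((x\cup y)\cap\Lambda)^+$ is a closed upper bound of $x$ and $y$. By (C1), $x\wedge y=\emptyset$ iff $x$ and $y$ share no marker. By (C2), $x\vee y=\Omega$ iff their markers cover $\Lambda$. The claims on $\neg$ follow.

If $\alpha\notin y$, then $\alpha\in\neg y$. Hence $\Box y=\neg\Omega=\emptyset$, and the inequality is trivial.

Suppose that $\alpha\in y$. Then $\alpha\notin\neg y$, so $\Diamond\neg y$ has the same markers as $\neg y$. Hence $\Box y$ has the same markers as $y$. A closed set containing $\alpha$ is determined by its markers, so $\Box y=y$.

If also $\alpha\in x$, then $\Diamond(x\wedge y)=\Omega$. If $\alpha\notin x$, then $\Diamond(x\cap y)=\Diamond x\cap y$. This is because $y$ consists of markers and whole blocks, while $\Diamond$ keeps the markers and treats each block separately. ∎

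**Lemma 4 (From arrows to runs).** *If $(q,u)$ is not reachable, then neither $\mathcal B_{\max}$ nor $\mathcal B_{\min}$ derives $\langle u\rangle\to A_q$, even with all fillers selected.*

*Proof.* Let $\Lambda'=\Lambda\setminus\{\alpha\}$. For $Y\subseteq\Sigma^*$ and $s\in\Sigma_*$, put $Y_s=Y$, except that in priority mode we put, for $b\in\Sigma$,

$$Y_b=\{v:vz\in Y\text{ for some }z\in\{0,\dots,b\}^*\}.$$

Define

$$\widehat Y=\Lambda'\cup\{m_*\}\cup\{(s,v,c):s\in\Sigma_*,\ v\in Y_s,\ c\in\Sigma\}.$$

This set is closed, since $Y\subseteq Y_b$. Looking at the block $\Pi_*$, we see that $\widehat Y\subseteq\widehat{Y'}$ iff $Y\subseteq Y'$.

Let $Y^q$ be the set of words $v$ such that $(q,v)$ is reachable. We interpret the concept names by the closed sets

$$h(E)=\widehat{\{\varepsilon\}},\qquad h(A_q)=\widehat{Y^q},\qquad h(M_s)=\Lambda'\cup\{m_s\},$$

$$h(H_c)=\Lambda'\cup\Pi_\tau\cup(\Sigma_*\times\Sigma^*\times\{c\}),\qquad h(G_s)=(\{\alpha\}\cup\beta_s)^+,$$

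where the sets $\beta_s$ are as follows.

| Mode | $\beta_a$ for $a\in\Sigma$ | $\beta_*$ |
|---|---|---|
| reliable | $\Sigma$ | $\{*\}$ |
| lossy | $\Sigma_*$ | $\Sigma_*$ |
| priority | $\{a,\dots,d\}$ | $\Sigma_*$ |

This respects the identifications and inclusions between fillers. We now read $F_s$, $K_a$ and $\exists_c$ as operations on $L$ and claim that

$$K_a(\widehat Y)=\widehat{w_a(Y)},\qquad\exists_c\widehat Y=\widehat{c^{-1}Y},\tag{3}$$

where $w_a(Y)=\bigcup_{v\in Y}w_a(v)$ and $c^{-1}Y=\{v:cv\in Y\}$.

The second equation follows from the definition of $\Diamond$ and the identity $c^{-1}(Y_s)=(c^{-1}Y)_s$.

For the first, the third coordinate plays no role, so we describe each block by a set of words. The four operations in $K_a$ act on $\widehat Y$ in this order.

1. The meet with $h(G_a)$ removes the token and empties the blocks outside $\beta_a$.
2. The join with $h(M_a)$ restores $\Lambda'$ and adds $m_a$. By (C3), it adds the words $Y_a\,a$ to block $*$.
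3. The meet with $h(G_*)$ removes the token and empties the blocks outside $\beta_*$.
4. The join with $h(M_*)$ restores $\Lambda'$ and $m_*$. By (C4), it adds the content of block $*$ to every block $b\in\Sigma$.

In reliable mode, every block $s\in\Sigma_*$ ends up holding $Ya$. In lossy mode, each holds $Y\cup Ya$.

In priority mode, put $Y'=Y_a\,a=w_a(Y)$. Block $*$ and the blocks $b<a$ hold $Y'$, while the blocks $b\ge a$ hold $Y'\cup Y_b$. All words of $Y'$ end with $a$. Hence $Y'_b=Y'$ for $b<a$, and $Y'_b=Y'\cup(Y_a)_b=Y'\cup Y_b$ for $b\ge a$. This proves (3).

Steps 3 and 4 also show that $h(\langle\varepsilon\rangle)=\widehat{\{\varepsilon\}}$. We can now check the axioms.

- (A1) holds by Lemma 3.
- (A2) holds with equality.
- (A3) follows from (3) and $c\in w_c(\varepsilon)$.
- (A4)–(A6) follow from (3) and the definition of reachability.

By Lemma 3 we have a model of $\mathcal B_{\max}$ or of $\mathcal B_{\min}$, according to the choice of negation, with all fillers selected. By (3), $h(\langle u\rangle)=\widehat Y$ for some $Y$ containing $u$. Since $u\notin Y^q$, we get $h(\langle u\rangle)\not\le h(A_q)$. ∎

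**Lemma 5 (Unsatisfiability).** *Fix $c\in\Sigma$ and let $N=\exists_c\langle u\rangle\sqcap\neg\exists_cA_q$. In $\mathcal B$ and in $\mathcal B_{\max}$, with any set of selected fillers that contains the $G_s$, the arrow $N\to\bot$ is derivable iff $(q,u)$ is reachable.*

*Proof.* If $(q,u)$ is reachable, use Lemma 2, (B4) and (B3).

Otherwise, take the model of $\mathcal B_{\max}$ from Lemma 4 and put $t=h(A_q\sqcap H_c)$. On $L\times\{0,1\}$, define negation componentwise, and let

$$\Diamond(x,e)=(\Diamond x,e'),\qquad\text{where } e'=1\text{ iff }x\not\subseteq t.$$

Give second component $1$ to the names $A_{q'}$ and second component $0$ to all other names. Every axiom holds in the second component: the right side is $1$ in (A6), and the left side is $0$ in all the others.

It remains to check the interaction in the second component. There, $\Box(y,e)$ has value $1$ only if $\neg y\subseteq t$. The set $\neg y$ has the form $U^+$. The set $t$ omits $\alpha$, and it includes no nonempty block because $|\Sigma|\ge2$. Hence $U=\emptyset$ and $y=\Omega$, in which case the inequality is trivial.

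Finally, $(*,u,c)$ belongs to $h(\langle u\rangle\sqcap H_c)$ but not to $t$. So $N$ has second component $1$. ∎

## 5 Reasoning with a chain of fillers

Fix a non-distributive calculus $\mathcal L$ and an instance whose selected fillers form a chain $G_1\sqsubseteq\dots\sqsubseteq G_k$, where $k\ge0$. We show that a non-derivable arrow fails in a finite model.

Let $\mathbb A$ be the lattice of all concepts modulo derivable $\leftrightarrows$. By (B4), each $\exists R$ induces a monotone map $\Diamond_R$ on $\mathbb A$ with $\Diamond_R0=0$. Let $g_i$ and $b_{R,i}$ be the classes of $G_i$ and $\forall R.G_i$. Then

$$g_1\le\dots\le g_k,\qquad\Diamond_Rx\wedge b_{R,i}\le\Diamond_R(x\wedge g_i).\tag{4}$$

In $\mathcal B_{\max}$ and $\mathcal B_{\min}$, negation is a well-defined operation on $\mathbb A$. For these two calculi we need a form of Glivenko's theorem. Write $\pi(x)$ for the set of prime filters containing $x$. The map $\pi$ sends meets, joins and complements to intersections, unions and set complements.

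**Lemma 6 (Prime filters).** *In $\mathcal B_{\max}$ and $\mathcal B_{\min}$, we have $\pi(x)=\emptyset$ only if $x=0$, and $\pi(x)=\pi(1)$ only if $x=1$. Moreover, $\neg x$ depends only on $\pi(x)$.*

*Proof.* Assume (max). Let $F$ be a maximal proper filter and let $x,y\notin F$. Some $f\in F$ satisfies $f\wedge x=f\wedge y=0$. Then $x\vee y\le\neg f$, so $x\vee y\notin F$. Thus $F$ is prime, and every nonzero element lies in a prime filter.

If $x\ne1$, then $\neg x\ne0$, and a prime filter containing $\neg x$ omits $x$. Finally, $\neg x$ is the greatest $y$ with $\pi(x)\cap\pi(y)=\emptyset$. The proof for (min) is order-dual. ∎

Let $P\subseteq\mathbb A$ be the set of classes of concepts in $\mathsf{sub}$. For $\mathcal B_{\max}$ and $\mathcal B_{\min}$, close $P$ under $\wedge$ and $\neg$. It stays finite: all values of $\pi$ involved lie in a finite Boolean algebra, so by Lemma 6 only finitely many negations arise.

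Let $J$ be the closure of $P$ under $\vee$ and the maps $x\mapsto x\wedge g_i$. This set may be infinite. A *translation* is a finite, possibly empty, composition of maps $x\mapsto x\vee y$ with $y\in J$ and maps $x\mapsto x\wedge g_i$. We order the set $\mathcal T$ of translations of $J$ pointwise.

We use the following theorem of Friedman [11].

> **Gap theorem.** Let $T_1,T_2,\dots$ be an infinite sequence of finite rooted trees whose vertices are labelled from a finite linear order. Then for some $m<n$ there is an injection $f:T_m\to T_n$ that preserves labels and nearest common ancestors, and that satisfies the following condition. If $q$ is a child of $p$, then every vertex strictly between $f(p)$ and $f(q)$ has a label at least as large as that of $q$.

**Lemma 7 (Well-quasi-orders).** *Both $J$ and $\mathcal T$ are well-quasi-ordered.*

*Proof.* Put $g_{k+1}=1$. Consider trees whose inner vertices are labelled by $1,\dots,k+1$ and whose leaves are labelled by elements of $P$ or by a variable. Given a value for the variable, a leaf evaluates to its label. An inner vertex labelled $i$ evaluates to the meet of $g_i$ with the join of the values of its children. Every element of $J$ and every translation is represented by such a tree.

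Order the labels so that $1<\dots<k+1$ and all leaf labels lie above $k+1$. Put a new root on each tree. It carries a fresh label and evaluates like a vertex labelled $k+1$. Any map $f$ given by the gap theorem then sends root to root.

We show that $\mathrm{val}(p)\le\mathrm{val}(f(p))$ for every value of the variable, by induction from the leaves. For a leaf, the two values are equal. Let $q$ be a child of $p$.

- If $q$ is a leaf, its label exceeds every inner label. So $f(q)$ is a child of $f(p)$.
- If $q$ has inner label $i$, then $\mathrm{val}(q)\le g_i$. Every vertex strictly between $f(p)$ and $f(q)$ has a label $j\ge i$, and $g_i\le g_j$ by (4). Going up from $f(q)$, the value of each such vertex is therefore at least $\mathrm{val}(q)$.

In both cases, $\mathrm{val}(q)$ is below the value of some child of $f(p)$. Since $p$ and $f(p)$ have the same label, the inequality for $p$ follows. Applied at the root, it proves the lemma. ∎

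This is the only step of the finite model construction that uses the chain condition.

**Lemma 8 (Finite quotients).** *Let $\mathcal D$ be a finite family of downward closed subsets of $\mathbb A$ that contains ${\downarrow}p$ for every $p\in P$. For $x,y\in J$, write $x\sim y$ if*

$$t(x)\in Z\iff t(y)\in Z\qquad\text{for all }t\in\mathcal T,\ Z\in\mathcal D.$$

*Then $J/{\sim}$ is a finite lattice with $[x]\vee[y]=[x\vee y]$, and:*

- **(Q1)** *If $[x]\le[y]$ and $y\in Z\in\mathcal D$, then $x\in Z$. In particular, for $p\in P$, we have $[x]\le[p]$ iff $x\le p$.*
- **(Q2)** *$[p]\wedge[q]=[p\wedge q]$ whenever $p,q,p\wedge q\in P$.*
- **(Q3)** *$[x]\wedge[g_i]=[x\wedge g_i]$ for all $x\in J$.*

*Proof.* Fix $Z\in\mathcal D$ and put $\rho(x)=\{t\in\mathcal T:t(x)\in Z\}$. This set is downward closed in $\mathcal T$, and $x\le y$ implies $\rho(x)\supseteq\rho(y)$.

Suppose that $\rho$ takes infinitely many values. Since $J$ is well-quasi-ordered, there is an increasing sequence in $J$ on which these values are pairwise distinct. They form a strictly decreasing sequence of downward closed subsets of $\mathcal T$, contrary to Lemma 7. Hence $\sim$ has finitely many classes.

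Translations compose, so $\sim$ is compatible with $\vee$ and with each map $x\mapsto x\wedge g_i$. The quotient is a finite join-semilattice with a least element, and thus a lattice. In it, $[x]\le[y]$ means $x\vee y\sim y$. This gives (Q1), and (Q2) follows from (Q1).

For (Q3), $[x\wedge g_i]$ is a lower bound of $[x]$ and $[g_i]$. Let $[z]$ be another. Then $z\le g_i$ by (Q1), so $z\le(z\vee x)\wedge g_i\sim x\wedge g_i$. Hence $[z]\le[x\wedge g_i]$. ∎

**Lemma 9 (Finite countermodels).** *If $C_0\to D_0$ is not derivable, then $h(C_0)\not\le h(D_0)$ in some model with a finite lattice.*

*Proof.* We apply Lemma 8 twice. The first quotient is used to define finitely many ideals. The second is fine enough to recognise them.

*First quotient.* Take $\mathcal D_0=\{{\downarrow}p:p\in P\}$ and write $\overline x$ for the class of $x$. For each role $R$ of the instance and each $x\in J$, put

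$$I_R(x)=\{y\in\mathbb A: y\le\Diamond_Rx'\text{ for some }x'\in J\text{ with }\overline{x'}\le\overline x\}.$$

This is an ideal, since $\Diamond_Rx'\vee\Diamond_Rx''\le\Diamond_R(x'\vee x'')$. It depends only on $\overline x$, and does so monotonically. Thus there are finitely many such ideals. They satisfy

$$I_R(p)={\downarrow}\Diamond_Rp\quad(p\in P),\qquad\qquad I_R(x)\cap{\downarrow}b_{R,i}\subseteq I_R(x\wedge g_i).\tag{5}$$

The equality follows from (Q1). For the inclusion, let $y\le\Diamond_Rx'\wedge b_{R,i}$ with $\overline{x'}\le\overline x$. Then $y\le\Diamond_R(x'\wedge g_i)$ by (4), and $\overline{x'\wedge g_i}\le\overline{x\wedge g_i}$ by (Q3).

*Second quotient.* Let $\mathcal D$ consist of $\mathcal D_0$ and all the ideals $I_R(x)$. For $\mathcal B_{\max}$ and $\mathcal B_{\min}$, also add the sets $\{x:\pi(x)\subseteq\pi(p)\}$ for $p\in P$. Let $L$ be the resulting quotient, with classes $[x]$. Since $\mathcal D\supseteq\mathcal D_0$, the inequality $[x]\le[x']$ implies $\overline x\le\overline{x'}$.

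The set $J\cap I_R(x)$ contains $0$ and is closed under joins. Its image in the finite lattice $L$ therefore has a greatest element, which we call $\Diamond^L_R[x]$. The map $\Diamond_R^L$ is well defined and monotone. By (Q1), for all $y\in J$,

$$[y]\le\Diamond_R^L[x]\iff y\in I_R(x).\tag{6}$$

From (5), (6) and (Q1), we get $\Diamond_R^L[p]=[\Diamond_Rp]$ whenever $p$ and $\Diamond_Rp$ belong to $P$. In particular, $\Diamond_R^L[0]=[0]$.

If $[y]\le\Diamond_R^L[x]\wedge[b_{R,i}]$, then $y\in I_R(x)$ and $y\le b_{R,i}$. Hence $y\in I_R(x\wedge g_i)$ by (5). With (6) and (Q3), this gives

$$\Diamond_R^L[x]\wedge[b_{R,i}]\le\Diamond_R^L([x]\wedge[g_i]).$$

For $C\in\mathsf{sub}$, let $h(C)$ be the class of $C$ in $L$. By the above and (Q2), conditions 1–4 of Definition 4 hold on $\mathsf{sub}$. By (Q1), $h(C_0)\not\le h(D_0)$. It remains to provide complements of the required kind.

*Complements for $\mathcal B$.* Add two new elements that are comparable only with $0$ and $1$, and let every $\Diamond_R^L$ send them to $0$. Then $L$ is a sublattice of the result, every element has a complement, and monotonicity and condition 4 still hold.

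*Complements for $\mathcal B_{\max}$ and $\mathcal B_{\min}$.* The family $\pi(P)$ is a Boolean algebra of sets. So each $x\in J$ has $\pi(x)=\pi(p)$ for some $p\in P$. It follows that $\neg x=\neg p\in P$. It also follows, by (Q1), that $[z]\le[x]$ implies $\pi(z)\subseteq\pi(x)$. We claim that for $x,y\in J$,

$$[x]\vee[y]=[1]\iff x\vee y=1,\qquad[x]\wedge[y]=[0]\iff x\wedge y=0.\tag{7}$$

For the first equivalence, $[1]\le[x\vee y]$ implies $\pi(x\vee y)=\pi(1)$, and Lemma 6 applies. The converse is immediate.

For the second, suppose $x\wedge y=0$. Any common lower bound $[z]$ of $[x]$ and $[y]$ has $\pi(z)=\emptyset$, so $z=0$.

Suppose instead that $x\wedge y\ne0$. Choose a prime filter $F$ containing $x\wedge y$, and put $z=\bigwedge(P\cap F)$. Then $z\in P$ and $z\neq0$. By induction on the generation of $J$, using primeness for joins, $z$ is below every element of $J\cap F$. So $[z]$ is a common lower bound of $[x]$ and $[y]$, and it is nonzero by (Q1). This proves (7).

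By (7), $[\neg x]$ is a complement of $[x]$ in $L$, and it inherits (max) or (min) from $\mathbb A$. ∎

The lemmas of Sections 4 and 5 combine to give the main result.

**Theorem 1.** *Let $\mathcal L$ be $\mathcal B$, $\mathcal B_{\max}$ or $\mathcal B_{\min}$, and let $\Xi$ be a finite poset.*

1. *$\mathsf{Sub}(\mathcal L,\mathsf{chains})$ is decidable and $\mathbf F_{\varepsilon_0}$-hard.*
2. *If $\Xi$ is a nonempty chain, even a single point, then $\mathsf{Sub}(\mathcal L,\Xi)$ is decidable and $\mathbf F_{\omega^\omega}$-hard.*
3. *If $\Xi$ is not a chain, then $\mathsf{Sub}(\mathcal L,\Xi)$ is undecidable, even for a fixed ontology.*

*The lower bounds hold with one role name and with concept names as fillers. For $\mathcal B$ and $\mathcal B_{\max}$ they also hold for unsatisfiability.*

*Proof.* To decide an instance with a chain of fillers, run two searches in parallel. The first enumerates derivations. The second enumerates finite lattices having complements of the required kind, together with maps $\Diamond_R$ and values of $h$ on $\mathsf{sub}$. It tests the conditions of Definition 4 and whether $h(C_0)\not\le h(D_0)$. By soundness and Lemma 9, exactly one search succeeds.

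By Lemmas 2 and 4, the arrow $\langle u\rangle\to A_q$ is derivable iff $(q,u)$ is reachable. Priority mode gives the lower bound in (1).

For (2), use lossy mode. Add names for the other points of $\Xi$, with the required inclusions, and interpret all fillers by the same element.

For (3), use reliable mode with a fixed system whose reachability problem is undecidable. Assign the two fillers of the encoding to incomparable points $i,j$ of $\Xi$. Add names for the other points, with the required inclusions. Interpret the filler at a point $l$ as the join of the values of the fillers at those of $i,j$ that are $\le l$. The inclusions then hold, and the values at $i$ and $j$ are unchanged.

The models of Section 4 satisfy the interaction for every filler, so the added names cause no difficulty. The claim on unsatisfiability follows from Lemma 5. ∎

**Corollary 1.** *For each non-distributive calculus $\mathcal L$, no algorithm deciding $\mathsf{Sub}(\mathcal L,\mathsf{chains})$ can be proved in Peano arithmetic to terminate on all inputs.*

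*Proof.* The running time of a provably terminating algorithm is bounded at some level $\alpha<\varepsilon_0$ of the fast-growing hierarchy. Since the hierarchy is strict, such an algorithm cannot decide an $\mathbf F_{\varepsilon_0}$-hard problem; see [16, §6.4]. ∎

The cost disappears if we either restore distributivity or, in $\mathcal B$, select no filler.

**Proposition 1.** *$\mathsf{Sub}(\mathcal B,\emptyset)$ is decidable in polynomial time, and $\mathsf{Sub}(\mathcal B_{\rm dis},\mathsf{chains})$ is coNP-complete.*

*Proof.* For the first claim, add $C\sqcap\neg C$ and $C\sqcup\neg C$ to $\mathsf{sub}$ for each $\neg C\in\mathsf{sub}$. Saturate this set under (B1)–(B5), reading the first part of (B4) as "if $C\to\bot$ then $\exists R.C\to\bot$". This takes polynomial time.

Suppose that $C_0\to D_0$ is not obtained. Let $h$ map the resulting preorder into the Dedekind–MacNeille completion of its quotient poset. This preserves the existing meets and joins. Add two elements as in Lemma 9, and put

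$$\Diamond_Rx=\bigvee\{h(\exists R.C):\exists R.C\in\mathsf{sub},\ h(C)\le x\}.$$

The result is a countermodel.

For the second claim, hardness comes from propositional logic. For membership, call $w\subseteq\mathsf{sub}$ a *type* if it respects the Boolean connectives, (B5) and the axioms. Let $G_{w,R}$ be the first filler $G_i$ with $\forall R.G_i\in w$, or $\top$ if there is none. A *certificate* is a set $W$ of types such that:

- some type in $W$ contains $C_0$ but not $D_0$;
- whenever $\exists R.C\in w\in W$, and either $D=\bot$ or $\exists R.D\in\mathsf{sub}\setminus w$, some type in $W$ contains $C$ and $G_{w,R}$ but not $D$.

A certificate gives a countermodel on the powerset of $W$. Put $h(C)=\{w:C\in w\}$, and let $w\in\Diamond_RX$ iff $X\supseteq h(C)\cap h(G_{w,R})$ for some $\exists R.C\in w$. The second clause ensures $\Diamond_R\emptyset=\emptyset$ and $\Diamond_Rh(D)=h(\exists R.D)$ on $\mathsf{sub}$. Condition 4 holds because $\forall R.G_i\in w$ implies $h(G_{w,R})\subseteq h(G_i)$.

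Conversely, suppose that $C_0\to D_0$ is not derivable. The lattice of concepts modulo $\leftrightarrows$ is now Boolean. For each triple $(C,G,D)\in\mathsf{sub}^3$ such that $C\sqcap G\to D$ is not derivable, choose an ultrafilter containing $C\sqcap G\sqcap\neg D$. By (B4) and the interaction, the traces of these ultrafilters on $\mathsf{sub}$ form a certificate. It has polynomial size and can be checked in polynomial time. ∎

## 6 Conclusion

We have determined for which prescribed orderings of the fillers the interaction between existential and universal restrictions can be kept in the three non-distributive calculi without losing decidability: exactly the chains. In the weakest calculus, selecting a single filler replaces a polynomial problem by a hyper-Ackermann-hard one. Unbounded chains give a decidable problem that no algorithm provably terminating in Peano arithmetic can solve. The three regimes correspond to lossy, priority and reliable channels, and the order on the fillers determines which messages can be lost.

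We have not proved matching upper bounds. Our lower bounds use only concepts that represent words, while the decision procedure relies on a well-quasi-order on trees. The exact complexity may therefore be higher, both for one filler and for arbitrary chains. For $\mathcal B_{\min}$, our lower bounds concern subsumption only.

## References

1. L. Brieulle, C. Le Duc, P. Vaillant. Reasoning in the description logic ALC under category semantics. arXiv:2205.04911, 2022.
2. C. Le Duc, L. Brieulle. A new tractable description logic under categorical semantics. arXiv:2505.08916, 2025.
3. M. Y. Vardi. On the complexity of epistemic reasoning. LICS 1989.
4. D. Hausmann, L. Schröder. NP reasoning in the monotone μ-calculus. IJCAR 2020. arXiv:2002.05075.
5. S. S. Cosmadakis. The word and generator problems for lattices. *Information and Computation* 77, 1988.
6. J. M. Dunn. Positive modal logic. *Studia Logica* 55, 1995.
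7. N. Bezhanishvili, A. Dmitrieva, J. de Groot, T. Moraschini. Positive modal logic beyond distributivity. arXiv:2204.13401.
8. I. van der Berg, A. De Domenico, G. Greco, K. B. Manoorkar, A. Palmigiano, M. Panettiere. Non-distributive description logic. arXiv:2307.09561, 2023.
9. K. Chvalovský. Undecidability of consequence relation in full non-associative Lambek calculus. *Journal of Symbolic Logic* 80, 2015.
10. W. J. Blok, C. J. van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. *Algebra Universalis* 48, 2002.
11. S. G. Simpson. Nonprovability of certain combinatorial properties of finite trees. In *Harvey Friedman's Research on the Foundations of Mathematics*, North-Holland, 1985.
12. N. Galatos, V. Greati, R. Ramanayake, G. St. John. Complexities of well-quasi-ordered substructural logics. arXiv:2504.21674, 2025.
13. D. Brand, P. Zafiropulo. On communicating finite-state machines. *Journal of the ACM* 30, 1983.
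14. P. Chambart, Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
15. C. Haase, S. Schmitz, Ph. Schnoebelen. The power of priority channel systems. *Logical Methods in Computer Science* 10(4), 2014.
16. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016. arXiv:1312.5686.
17. E. V. Huntington. Sets of independent postulates for the algebra of logic. *Transactions of the American Mathematical Society* 5, 1904.
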